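# On the Optimal Remainder of Nonparametric Pairwise Similarity Bounds: Connecting Clustering to Classification at Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise similarity for clustering can be obtained by bounding the error of a classifier trained on a candidate partition. Yang, Liang, Yan, Wang and Huang bounded the error of the Gaussian plug-in classifier by a sum of such similarities plus a remainder. For Hölder-$\gamma$ densities in dimension $d$, their remainder is at best $(\log n/n)^{\gamma/(2\gamma+d)}$. We determine its true order for $d>2\gamma$, outside a constant-factor window of bandwidths $h$, and find a phase transition. When $nh^{d+2\gamma}$ is small, the order is $1/(nh^d)$, plus $h$ if the domain has a boundary. When $nh^{d+2\gamma}$ is large, the order is $h^\gamma$. We then show that a leave-one-out normalization of the similarity reduces the remainder, for the same classifier, to
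$$(\log n/n)^{2\gamma/d}+(\log n/n^2)^{2\gamma/(4\gamma+d)}.$$
This more than doubles the exponent, and it is faster than $n^{-1/2}$ when $d<4\gamma$. The resulting bound is minimax optimal among all classifiers and all data-dependent error bounds, up to a constant for $2\gamma<d<4\gamma$ and up to logarithmic factors for every $d\ge2$.

## 1 Introduction

Pairwise clustering scores a partition by the total similarity between the points it separates, so the choice of similarity determines the clusters. Yang et al. [1] derived a similarity from classification. They regard a partition as a hypothetical labeling and train the Gaussian plug-in classifier $\mathrm{PI}_S$ on it. Their main theorem states that, with high probability,
$$R(\mathrm{PI}_S)\le \hat R_n+\mathcal O\Big(\sqrt{\frac{\log h^{-1}}{nh^d}}+h^\gamma\Big),\tag{1}$$
where $\hat R_n$ is a sum of density-normalized kernel similarities between differently labeled points. The term $\hat R_n$ estimates the limiting nearest neighbor error of Cover and Hart [2].

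The remainder in (1) is the error of density estimation. In this paper we show that the inequality is much more accurate than the density estimates behind it. Theorem 1 keeps the classifier, the similarity and the leading constant of (1), and gives the sharp remainder. Theorem 2 changes the normalization of the similarity and obtains a smaller remainder. Theorem 3 is a lower bound for every classifier and every error bound. For Lipschitz densities on a convex body in $\mathbb R^3$, for example, the remainder falls from $(\log n/n)^{1/5}$ to the optimal $(\log n/n^2)^{2/7}$.

The framework of [1] belongs to discriminative clustering, along with maximum margin clustering [3] and information maximization [4]. Yang and Li [5] continued it with a Rademacher bound for weighted similarity classifiers. Their remainder is of order $n^{-1/2}$, but their dominant term is a margin loss. With uniform weights and a shrinking Gaussian bandwidth, its pairwise form tends to one, so it does not sharpen (1).

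Our bounds also differ from the known results on nonparametric classifiers. The minimax excess risk over the Bayes error is of order $n^{-\gamma/(2\gamma+d)}$ [6], and faster rates are obtained under margin conditions [7], which we do not assume. Devroye and Wagner [8] study the deleted error estimate of kernel rules, which is not a sum of pairwise terms. Graph estimates of the Cover–Hart limit, such as [9], bound the Bayes error rather than the error of a trained classifier.

The closest idea is due to Gerber, Han and Polyanskiy [10]. They show that a two-class histogram rule beats chance at the minimax testing threshold, with an advantage quadratic in the signal and amplified by the square root of the cell count. Lemma 1 establishes such an effect for the multi-class Gaussian rule. Overlapping kernels create an obstacle that histograms do not have: the rule can be systematically worse than chance (Proposition 1). We control this by a kernel version of the IMS localization formula [11]. Theorem 3 uses the methods of Assouad (see [12]) and Ingster [13].

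## 2 Formulation of the Classification Model and the Pairwise Similarities

We work in the model of [1].

**Definition 1.** *In the classification model of a hypothetical labeling, the labeled data $S=\{(\mathbf x_l,\mathbf y_l)\}_{l=1}^n$ are i.i.d. from a distribution $P_{XY}$ on $\Omega\times\{1,\dots,Q\}$, $Q\ge2$. A classifier $F_S$ trained on $S$ has generalization error $R(F_S)=\Pr[F_S(X)\ne Y\mid S]$.*

No density on $\mathbb R^d$ is bounded away from zero, so the assumptions of [1] must be read on a domain $\Omega$, as in the supplement of that paper. We treat two cases.

- $\Omega$ is a convex body in $\mathbb X=\mathbb R^d$. We then put $\beta=1$.
- $\Omega=\mathbb X=\mathbb R^d/\mathbb Z^d$, with the flat distance and periodized kernels. We then put $\beta=0$.

Let $f$ be the density of $X$, let $\eta_i(x)=\Pr[Y=i\mid X=x]$, and let $\eta=(\eta_1,\dots,\eta_Q)$. Fix $\gamma\in(0,1]$ and $c_0>0$. The class $\mathcal P$, assumed nonempty, consists of the distributions satisfying:

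**(A)** $0<f_{\min}\le f\le f_{\max}$ on $\Omega$.

**(B)** $|f(x)\eta_i(x)-f(y)\eta_i(y)|\le c_0\|x-y\|^\gamma$ for all $i$ and all $x,y\in\Omega$.

Then $f$ and $\eta$ are Hölder-$\gamma$, uniformly over $\mathcal P$. Writing $|\cdot|$ for the Euclidean norm on $\mathbb R^Q$, the Bayes error and the Cover–Hart limit are
$$R^*=1-\mathbb E\max_i\eta_i(X)\ \le\ R_\infty=1-\mathbb E|\eta(X)|^2 .$$

Let $K_h$ be the density of $N(0,h^2I_d)$, and put $K'=K_{\sqrt2h}=K_h*K_h$ and $w(x,y)=h^dK_h(x-y)$. The plug-in classifier, with ties given to the smallest index, is
$$\mathrm{PI}_S(x)=\arg\max_i S_i(x),\qquad S_i(x)=\sum_{l:\,\mathbf y_l=i}w(x,\mathbf x_l).$$
Let $\hat f_l=\frac1n\sum_mK'(\mathbf x_l-\mathbf x_m)$, and let $\hat f_{-l}$ be the same expression without the term $m=l$. For $l\ne m$ define
$$G_{lm}=\frac{K'(\mathbf x_l-\mathbf x_m)}{(\hat f_l\hat f_m)^{1/2}},\qquad 
\tilde G_{lm}=\frac{K'(\mathbf x_l-\mathbf x_m)}2\Big(\frac1{\hat f_{-l}}+\frac1{\hat f_{-m}}\Big),\tag{2}$$
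and set both diagonals to zero. With $\theta_{lm}=\mathbb 1\{\mathbf y_l\ne\mathbf y_m\}$, put
$$\hat R_n=\frac1{n^2}\sum_{l,m}\theta_{lm}G_{lm},\qquad \tilde R_n=\frac1{n^2}\sum_{l,m}\theta_{lm}\tilde G_{lm}.$$
The first sum is the one in (1). The normalization in the second is that of neighbourhood components analysis [14]. Neither similarity depends on the labels.

We use the abbreviations
$$k=nh^d,\qquad\varepsilon=h^\gamma,\qquad L=\log n,\qquad
\tau_n=\begin{cases}0,&d>2\gamma,\\ h^{d/2}(h^\gamma+n^{-1/2})L^3,&d\le2\gamma.\end{cases}$$
In particular $\tau_n=0$ whenever $d\ge3$.

Fix any $\nu\ge2$. "With high probability" (w.h.p.) means with probability at least $1-n^{-\nu}$. Since $\nu$ is arbitrary, finitely many such events can be intersected. Positive constants $c,C$ depend only on $\mathcal P$ and $\nu$.

Throughout, $h=h_n\to0$ and $k\ge C_0L$ for a large constant $C_0$. This follows, for large $n$, from the condition $\log h^{-1}/k\to0$ of [1]. All statements are for $n>n_0$, where $n_0$ depends on $\mathcal P$, $\nu$ and the bandwidth sequence, but not on $P_{XY}$.

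## 3 Generalization Bounds

We first bound the error by the original similarity $G$, and then by $\tilde G$. Each upper bound is followed by a lower bound. Auxiliary lemmas are in the Appendix, and the results of Sections 3 and 4 are proved in the Supplementary Material.

### 3.1 Generalization Bound for the Plug-In Classifier with the Original Similarity

For a nonempty set $A$ of $q$ labels, let $b_A\in\mathbb R^Q$ be the uniform distribution on $A$, and write $b=b_{\{1,\dots,Q\}}$. The gap $\max_i\eta_i-|\eta|^2$ vanishes exactly when $\eta$ is one of the $b_A$. For a fixed distribution with $R^*<R_\infty$, this gap eventually absorbs the remainder. A remainder valid over all of $\mathcal P$ is therefore governed by the distributions with $\eta$ close to some $b_A$. For these we define
$$s=\sum_{i\notin A}\eta_i,\qquad \bar s=\mathbb Es(X),\qquad \eta_0=\frac{1-s}q,\qquad \xi_i=(\eta_i-\eta_0)\mathbb 1\{i\in A\}.$$
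Guessing uniformly in $A$ has error $1-(1-\bar s)/q$. Lemma 1 says that the undersmoothed plug-in classifier improves on this by an arbitrarily large multiple of $\mathbb E|\xi(X)|^2$, up to a second-order term.

**Lemma 1.** *There is $\kappa\in(0,1]$ such that for every $N\ge1$ there is $\mu>0$ with the following property. If $P_{XY}\in\mathcal P$, $nh^{d+2\gamma}\le\kappa$ and $\sup_\Omega|\eta-b_A|\le\mu$, then w.h.p.*
$$R(\mathrm{PI}_S)\le1-\frac{1-\bar s}q-N\,\mathbb E|\xi(X)|^2+C(Nh^{2\gamma}+\tau_n).\tag{3}$$
*Here $n_0$ may also depend on $N$.*

This gain pays for the fluctuations of the pairwise sum, and it leads to the following improvement of (1).

**Theorem 1.** *(Error of the Plug-In Classifier) For every $P_{XY}\in\mathcal P$, w.h.p.,*
$$R(\mathrm{PI}_S)\le\hat R_n+C\begin{cases}\dfrac1{nh^d}+\beta h+\tau_n,& nh^{d+2\gamma}\le\kappa,\\[2mm] h^\gamma,& nh^{d+2\gamma}>\kappa.\end{cases}\tag{4}$$

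For $d>2\gamma$, the best bandwidth gives a remainder of order $n^{-2\gamma/(2\gamma+d)}+\beta n^{-1/(d+1)}$.

#### 3.1.1 Tightness and the Phase Transition

**Proposition 1.** *(a) Let $nh^{d+2\gamma}\le\kappa$, let $f$ be uniform, and let $\eta\equiv b$. Then w.h.p.*
$$R(\mathrm{PI}_S)\ge\hat R_n+c\Big(\frac1{nh^d}+\beta h\Big).$$
*(b) There is a constant $\kappa'\ge1$ such that, whenever $nh^{d+2\gamma}\ge\kappa'$, some $P_{XY}\in\mathcal P$ satisfies, with probability at least $0.8$,*
$$R(\mathrm{PI}_S)\ge\max\{1-1/Q,\ \hat R_n,\ \tilde R_n\}+ch^\gamma .$$

Thus, for $d>2\gamma$, (4) is sharp outside the window $\kappa<nh^{d+2\gamma}<\kappa'$. On the torus, changing $h$ by a constant factor across this window changes the remainder from $n^{-2\gamma/(2\gamma+d)}$ to its square root.

### 3.2 Generalization Bound for the Plug-In Classifier with the Leave-One-Out Similarity

The terms $1/(nh^d)$ and $\beta h$ appear because the total mass $n^{-2}\sum G_{lm}$ falls short of one. The total mass of $\tilde G$ is exactly one, and both terms disappear.

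**Theorem 2.** *(Leave-One-Out Similarity) For every $P_{XY}\in\mathcal P$, we have $|\mathbb E\tilde R_n-R_\infty|\le Ch^{2\gamma}$. If $nh^{d+2\gamma}\le\kappa$, then w.h.p.*
$$R(\mathrm{PI}_S)\le T_n:=\tilde R_n+C\Big(h^{2\gamma}+\frac{\sqrt{\log n}}{nh^{d/2}}+\tau_n\Big).\tag{5}$$

The bandwidth
$$h=\max\big\{(C_0L/n)^{1/d},\ (L/n^2)^{1/(4\gamma+d)}\big\}\tag{6}$$
satisfies $nh^{d+2\gamma}\to0$. For $d>2\gamma$ it makes both the remainder in (5) and $\mathbb ET_n-R_\infty$ at most $Cr_n$, where
$$r_n=(\log n/n)^{2\gamma/d}+(\log n/n^2)^{2\gamma/(4\gamma+d)}.$$
For $d=2\gamma$ they are at most $Cr_n\log^3n$.

#### 3.2.1 Minimax Optimality

A remainder can always be reduced by inflating the dominant term. We therefore compare complete bounds by their expected excess over $R_\infty$, the limit of the bound (1).

**Theorem 3.** *(Lower Bound for All Classifiers) Let $F$ be any classification rule. Let $T\ge0$ be any statistic of $S$ such that $\Pr[R(F_S)>T]\le n^{-2}$ for all $P_{XY}\in\mathcal P$. Then*
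$$\sup_{P_{XY}\in\mathcal P}(\mathbb ET-R_\infty)\ge c\Big(n^{-2\gamma/d}+(\log n/n^2)^{2\gamma/(4\gamma+d)}\Big).\tag{7}$$

So the plug-in classifier with the bound $T_n$ is optimal up to a constant for $2\gamma<d<4\gamma$, and up to logarithmic factors for all $d\ge2\gamma$. The remaining case is $d=1$, $\gamma>1/2$. There, (5) with $h=n^{-1/(1+\gamma)}$ gives $n^{-(2\gamma+1)/(2\gamma+2)}\log^3n$, which improves on (1) but does not match (7).

## 4 Application to Validating a Hypothetical Labeling

An error bound can certify that a hypothetical labeling is predictable from the data, by falling below the error $1-1/Q$ of uniform guessing.

**Corollary 1.** *Let $d>2\gamma$, let $h$ be given by (6), and let $P_{XY}\in\mathcal P$. If $V=\mathbb E|\eta(X)-b|^2\ge Cr_n$, then w.h.p.*
$$R(\mathrm{PI}_S)\le T_n\le1-1/Q-V/8 .$$

No held-out data are needed. The same reasoning based on (1) requires $V$ to be of order at least $(\log n/n)^{\gamma/(2\gamma+d)}$. As in [1], the guarantee concerns labels that follow Definition 1. It is not simultaneous over labelings optimized on the same sample.

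## 5 Conclusion

The pairwise similarity bound for the undersmoothed Gaussian plug-in classifier holds with a second-order remainder, and this fails once the bandwidth exceeds a constant multiple of $n^{-1/(2\gamma+d)}$. With the leave-one-out normalization, the bound is minimax optimal up to logarithmic factors in every dimension $d\ge2$. We leave open the behavior inside the critical window, the remaining logarithmic factors, and the optimal rate for $d=1$, $\gamma>1/2$.

## Appendix

Put
$$\lambda(x,y)=1+\frac{\|x-y\|}h,\qquad\delta_n=k^{-1/2}+\varepsilon,\qquad\iota_n=\sqrt{\frac L{nk}}+\frac Ln .$$
We have $\|x-y\|^\gamma\le\varepsilon\lambda$ and $n^{-1}\le h\le\varepsilon$. Also $\delta_n\ge n^{-\gamma/(2\gamma+d)}\ge n^{-1/3}$, so $L/n\le\delta_n^2$. If $k\varepsilon^2\le1$, then $h\le n^{-1/(d+2\gamma)}$, and hence
$$\iota_n\le2\sqrt{L/(nk)}=o(1/k).\tag{8}$$

Let $(\mathsf Ku)(x)=\int_\Omega K_h(x-y)u(y)\,dy$. We use four elementary facts about the kernel.

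**(K1)** Both $K_h(x-y)$ and $K'(x-y)$ are at most $Ch^{-d}e^{-c\lambda^2}$, and are at least $ch^{-d}$ when $\lambda$ is bounded. A ball of radius $r\le1$ centered in $\Omega$ meets $\Omega$ in volume at least $cr^d$. Hence both kernels integrate $\lambda^4$ to at most $C$, and $c\le\mathsf Kf\le C$. Moreover $\mathsf K(f\varphi)/\mathsf Kf=\varphi+O(\varepsilon)$ for Hölder-$\gamma$ functions $\varphi$.

**(K2)** The Fourier multiplier of $K_h$ lies in $[0,1]$. So $0\preceq\mathsf K\preceq I$ on $L^2(\Omega)$, and $\langle u,\mathsf Ku\rangle_{L^2}\ge\|\mathsf Ku\|_{L^2}^2$.

**(K3)** Let $\omega(x)=\exp(-\mathrm{dist}(x,\partial\Omega)^2/(8h^2))$, with $\omega=0$ on the torus. Either kernel centered at $x\in\Omega$ has mass at most $C\omega(x)$ outside $\Omega$. The boundary layer of small width $t$ in a convex body has volume of order $t$, so $\int_\Omega\omega\le C\beta h$.

**(K4)** For all $x\in\Omega$ and $t\in\mathbb R$, we have $\int_\Omega(1-\cos(tw(x,y)))\,dy\ge ch^d\min(t^2,1)$.

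To see (K4), note that $\Omega$ contains a cone of fixed height and aperture with vertex $x$. Along each of its rays, $w$ is a function of $\|x-y\|/h\in[1,2]$ with derivative between $-C$ and $-c$. On the torus this holds for small $h$, since periodization changes the function by $o(1)$ in $C^1$. The integral is therefore at least $ch^d\int_I(1-\cos tv)\,dv$ for a fixed interval $I\subset(0,\infty)$, which gives the claim.

Besides the inequalities of Hoeffding, Chernoff and Bernstein (the last also for Poisson sums), we use two published results, for $t\ge1$.

- *Hanson–Wright inequality* [15]. If $\zeta_l\in[-1,1]$ are independent and centered, and $W$ has zero diagonal, then $|\sum W_{lm}\zeta_l\zeta_m|\le C(\|W\|_F\sqrt t+\|W\|_{\rm op}t)$ with probability at least $1-2e^{-t}$.
- *Talagrand's inequality* [16]. Let $\bar\zeta$ be the mean of $n$ i.i.d. centered vectors in a separable Hilbert space, with $\|\zeta_l\|\le u$ and $\sup_{\|g\|\le1}\mathbb E\langle g,\zeta_l\rangle^2\le v$. Then $\|\bar\zeta\|\le2\mathbb E\|\bar\zeta\|+C(\sqrt{vt/n}+ut/n)$ with probability at least $1-e^{-t}$.

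The mass missing from $G$ is $\Delta_n=1-n^{-2}\sum_{l,m}G_{lm}$. Expanding the square below shows that
$$\Delta_n=\frac{K'(0)}{n^2}\sum_l\frac1{\hat f_l}+\frac1{2n^2}\sum_{l,m}K'(\mathbf x_l-\mathbf x_m)\big(\hat f_l^{-1/2}-\hat f_m^{-1/2}\big)^2.\tag{9}$$

**Lemma 2.** *(Concentration of the Kernel Density Estimators) Let $\hat f=\sum_{i=1}^QS_i/k$. The following hold w.h.p.*

*(a) Every ball of radius $h$ centered in $\Omega$ contains between $ck$ and $Ck$ data points. Moreover $\|\hat f\|_\infty\le C$, and for all $l$,*
$$c\le\hat f_{-l}\le\hat f_l\le C,\qquad\frac1n\sum_mK'(\mathbf x_l-\mathbf x_m)\lambda(\mathbf x_l,\mathbf x_m)^2\le C.$$

*(b) $\max_i\|(S_i-\mathbb ES_i)/k\|_{L^2(\mathbb X)}\le C\delta_n$.*

*(c) $0\le\tilde R_n-\hat R_n\le\Delta_n\le C(\delta_n^2+\beta h)$.*

*Proof.* (a) Take an $h/2$-net of $\Omega$ with at most $Ch^{-d}\le Cn$ points. Chernoff's inequality for the balls of radii $h/2$ and $2h$ around these points gives the counts. The other bounds follow from (K1) by summing over a grid of mesh comparable to $h$.

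(b) Apply Talagrand's inequality to the centered versions of $K_h(\cdot-\mathbf x_l)\mathbb 1\{\mathbf y_l=i\}$. Here $u\le Ch^{-d/2}$, $\mathbb E\|\bar\zeta\|\le Ck^{-1/2}$, and $v\le f_{\max}$ by Young's inequality. The resulting bound is $C(k^{-1/2}+\sqrt{L/n}+L/\sqrt{nk})\le C\delta_n$.

(c) The first two inequalities hold because $G\le\tilde G$ entrywise and $\sum\tilde G_{lm}=n^2$. Put $E=K_h*(\hat f-\mathbb E\hat f)$. Then
$$\hat f_l=f(\mathbf x_l)+O(\varepsilon+\omega(\mathbf x_l))+E(\mathbf x_l).$$
So (9) and (a) give
$$\Delta_n\le C\Big(\frac1k+\varepsilon^2+\frac1n\sum_l\omega(\mathbf x_l)+\frac1n\sum_lE(\mathbf x_l)^2\Big).$$
By Bernstein's inequality, the first average is at most $C(\beta h+L/n)$. By Jensen's inequality, the second is at most $\int_{\mathbb X}\hat f\,(\hat f-\mathbb E\hat f)^2\le C\delta_n^2$. $\square$

Let $W$ be $G/n$ or $\tilde G/n$, with row sums $\rho_l$. For vectors $U_1,\dots,U_n\in\mathbb R^Q$ write
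$$\mathcal Q(U)=\frac1n\sum_{l,m}W_{lm}\langle U_l,U_m\rangle.$$
We take $W=\tilde G/n$ unless stated otherwise. Let $\mathbf e_1,\dots,\mathbf e_Q$ be the standard basis.

**Lemma 3.** *(Fluctuation of the Pairwise Sum) Fix $\mathbf a\in\mathbb R^Q$ with $|\mathbf a|\le1$. Put $U_l=\mathbf e_{\mathbf y_l}-\mathbf a$, $\bar U_l=\eta(\mathbf x_l)-\mathbf a$, $V=\mathbb E|\bar U_1|^2$ and $V_n=\frac1n\sum|\bar U_l|^2$. For either $W$, w.h.p. $|V_n-V|\le V/2+CL/n$ and*
$$|\mathcal Q(U)-\mathcal Q(\bar U)|\le C\big(\sqrt{VL/n}+\iota_n\big),\qquad|\mathcal Q(U)|\le C_1(V+\iota_n),$$
*where $C_1\ge1$ is a constant.*

*Proof.* The first claim is Bernstein's inequality. Condition on data points satisfying it and Lemma 2(a). Then $\|W\|_{\rm op}\le\max_l\rho_l\le C$ and $\|W\|_F^2\le n\max W_{lm}\le Cn/k$. The vectors $\zeta_l=U_l-\bar U_l$ are independent and centered, and
$$\mathcal Q(U)-\mathcal Q(\bar U)=\frac2n\sum_l\langle(W\bar U)_l,\zeta_l\rangle+\mathcal Q(\zeta).$$
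Hoeffding's inequality bounds the first term in absolute value by $C\sqrt{V_nL/n}$. The Hanson–Wright inequality, applied to each coordinate, bounds the second by $C\iota_n$. Finally, $|\mathcal Q(\bar U)|\le CV_n$. $\square$

**Lemma 4.** *(First-Order Bounds) W.h.p., $R(\mathrm{PI}_S)\le R^*+C\delta_n$ and $|\tilde R_n-R_\infty|\le C\delta_n$.*

*Proof.* Since $\mathbb ES_i/k=\mathsf K(f\eta_i)$, (K1) bounds the regret at $x$:
$$\ell(x):=\max_i\eta_i(x)-\eta_{\mathrm{PI}_S(x)}(x)\le C\max_i\frac{|S_i(x)-\mathbb ES_i(x)|}k+C\varepsilon .\tag{10}$$
As $R(\mathrm{PI}_S)=R^*+\int f\ell$, Lemma 2(b) gives the first claim.

With $\mathbf a=0$ we have $\tilde R_n=1-\mathcal Q(U)$. By symmetry and Lemma 2(a),
$$\mathcal Q(\bar U)=\frac1{n^2}\sum_{l\ne m}\frac{K'(\mathbf x_l-\mathbf x_m)}{\hat f_{-l}}\langle\eta(\mathbf x_l),\eta(\mathbf x_m)\rangle=V_n+O(\varepsilon).$$
Here $V=1-R_\infty$, so Lemma 3 and Hoeffding's inequality for $V_n$ give the second claim. $\square$

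The next lemma is stated under *Poisson sampling*: the classes are independent Poisson processes on $\Omega$ with intensities $nf\eta_i$. For a set $A$ of $q$ labels, put
$$u=f\xi,\qquad v=\mathsf Ku,\qquad\sigma^2(x)=n\int_\Omega w(x,y)^2f(y)\eta_0(y)\,dy,\qquad z=\frac{kv}\sigma .$$
For a continuous distribution function $H$ and $i\in A$, define
$$\Psi^H_i(z)=\int\prod_{j\in A\setminus\{i\}}H(t+z_i-z_j)\,dH(t),$$
and put $\Psi_i^H=0$ for $i\notin A$. This is the law of the maximizing index in $A$ when independent noise with law $H$ is added to each $z_j$. In particular $\Psi^H(0)=b_A$. Write $\Psi=\Psi^\Phi$ for the standard normal distribution function $\Phi$.

For $q\ge2$ there is $\alpha>0$ such that, for all $z$ supported on $A$ with zero sum,
$$\begin{gathered}|\Psi(z)-b_A-\alpha z|\le C|z|^2,\qquad|\Psi(z)-b_A|\le C\min(|z|,1),\\ \langle z,\Psi(z)-b_A\rangle\ge c|z|\min(|z|,1).\end{gathered}\tag{11}$$
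Indeed, $\Psi$ is bounded and has bounded first and second derivatives. On the coordinates in $A$, its Jacobian at $0$ has zero row sums and equal, strictly negative off-diagonal entries. This gives the first two bounds, and the third for small $z$. The third extends to all $z$ by monotonicity along rays, because $\Psi$ is the gradient of the convex function $\mathbb E\max_{j\in A}(z_j+Z_j)$, where the $Z_j$ are independent standard normal variables.

**Lemma 5.** *(Gaussian Approximation of the Decision) Let $B=2\nu+8$, and suppose $\sup_\Omega|\eta-b_A|\le1/(4Q)$. Under Poisson sampling, the following hold for every $x\in\Omega$.*

*(a) With probability at least $1-Cn^{-B/2}$, the largest score $S_i(x)$ has $i\in A$ and exceeds all the others by at least $n^{-B/2}$.*

*(b) For $i\in A$, $\ |\Pr[\mathrm{PI}_S(x)=i]-\Psi_i(z(x))|\le C(|\xi(x)|+\varepsilon)$.*

The Berry–Esseen theorem would give an error $k^{-1/2}$ in (b). We need an error that is small with the signal.

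*Proof.* We have $\eta_j\ge3/(4Q)$ for $j\in A\cup\{0\}$, and $\eta_j\le1/(4Q)$ for the other labels. By Bernstein's inequality, every class in $A$ beats every class outside $A$ by $ck$, except with probability $Ce^{-ck}\le n^{-B}$. Also $\sigma^2\asymp k$ and $|z|\le C\sqrt k(|\xi(x)|+\varepsilon)$.

Let $S_0$ be the score of an auxiliary process with intensity $nf\eta_0$, so that $z_j=(\mathbb ES_j-\mathbb ES_0)/\sigma$ for $j\in A$. For $j\in A\cup\{0\}$ put
$$S_j^\circ=(S_j-\mathbb ES_j)/\sigma+n^{-B}Z_j,$$
with the $Z_j$ independent of the data, and let $H_j$ be its distribution function. Its characteristic function is $\exp(\psi_j(t)-n^{-2B}t^2/2)$, where
$$\psi_j(t)=n\int_\Omega\big(e^{\mathrm itw/\sigma}-1-\mathrm itw/\sigma\big)f\eta_j\,dy .$$
By (K4), (K1) and Taylor's formula,
$$\operatorname{Re}\psi_j\le-c\min(t^2,k),\qquad|\psi_j-\psi_0|\le Ct^2(|\xi(x)|+\varepsilon),\qquad|\psi_0+t^2/2|\le C|t|^3/\sqrt k .$$
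For $0\le p\le3$ and $C_0$ large,
$$\int|t|^pe^{-c\min(t^2,k)-n^{-2B}t^2/2}\,dt\le C+Ce^{-ck}n^{4B}\le C.$$
Fourier inversion and the inequality $|e^a-e^{a'}|\le|a-a'|e^{\max(\operatorname{Re}a,\operatorname{Re}a')}$ now give
$$\begin{gathered}\|H_j'\|_\infty\le C,\qquad\|H_j-H_0\|_\infty\le C(|\xi(x)|+\varepsilon),\\ \|H_0-\Phi\|_\infty+\|H_0'-\Phi'\|_\infty\le Ck^{-1/2}.\end{gathered}\tag{12}$$
For the last bound, one compares first with $N(0,1+n^{-2B})$.

By the density bound, the variables $z_j+S_j^\circ$, $j\in A$, are pairwise at least $2n^{-B/2}$ apart, except with probability $Cn^{-B/2}$. Outside a further event of that probability, all $n^{-B}|Z_j|$ are at most $n^{-B/2}/2$. Since $\sigma\ge1$, this proves (a). It also shows that, off the exceptional events, $\mathrm{PI}_S(x)$ maximizes $z_j+S_j^\circ$ over $A$.

Given all the other variables, the event that $i$ is this maximizer is a half-line in $S_j^\circ$, or is empty. Replacing the $H_j$ by $H_0$ one at a time therefore gives
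$$|\Pr[\mathrm{PI}_S(x)=i]-\Psi_i^{H_0}(z)|\le C(|\xi(x)|+\varepsilon).$$
Each first partial derivative of $\Psi_i^H$ is a sum of terms
$$\pm\int H'(t+z_i-z_j)\prod_{m\in A\setminus\{i,j\}}H(t+z_i-z_m)\,dH(t).$$
By (12), replacing $H_0$ by $\Phi$ in the integrand costs $Ck^{-1/2}$. The new integrand has bounded variation, so replacing $dH_0$ by $d\Phi$ costs the same. Hence $\Psi^{H_0}-\Psi$ has derivative at most $Ck^{-1/2}$ everywhere. It vanishes at $0$, so $|\Psi^{H_0}(z)-\Psi(z)|\le C|z|/\sqrt k$, which proves (b). $\square$

**Lemma 6.** *(Localization) For bounded measurable $\zeta:\Omega\to\mathbb R$ and $u:\Omega\to\mathbb R^Q$,*
$$\int\zeta^2\langle u,\mathsf Ku\rangle\ge\frac12\int\zeta^2|\mathsf Ku|^2-\frac32\mathcal E,\qquad\mathcal E=\iint_{\Omega^2}K_h(x-y)(\zeta(x)-\zeta(y))^2|u(y)|^2 .$$

*Proof.* Symmetrizing in $x$ and $y$,
$$\int\zeta^2\langle u,\mathsf Ku\rangle-\langle\zeta u,\mathsf K(\zeta u)\rangle_{L^2}=\frac12\iint K_h(x-y)(\zeta(x)-\zeta(y))^2\langle u(x),u(y)\rangle\ge-\frac{\mathcal E}2 .$$
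By (K2),
$$\langle\zeta u,\mathsf K(\zeta u)\rangle_{L^2}\ge\|\mathsf K(\zeta u)\|^2\ge\tfrac12\|\zeta\mathsf Ku\|^2-\|\zeta\mathsf Ku-\mathsf K(\zeta u)\|^2.$$
The last squared norm is at most $\mathcal E$ by Cauchy–Schwarz. $\square$

## Supplementary Material: Proofs of the Main Results

### S.1 Proof of Lemma 1

We use Poisson sampling until the last step, and take $\mu\le1/(4Q)$. For a large constant $M$, put
$$D=\{x:|\xi(x)|>M\varepsilon\},\qquad g=\min(\sqrt k|\xi|^2,|\xi|),\qquad\Gamma=\int_Dg,\qquad J(x)=\mathbb E\,\xi_{\mathrm{PI}_S(x)}(x).$$
Note that
$$|\xi|^2\le\max(\mu,k^{-1/2})\,g.\tag{13}$$
In Steps 1 and 2 the constants do not depend on $M$, $\kappa$ or $\mu$. These steps prove
$$\int fJ\ge c_1\Gamma-CM^2\varepsilon^2.\tag{14}$$
If $q=1$, then $\xi=0$ and (14) is trivial. For $q\ge2$, Lemma 5(b) gives
$$J=\langle\xi,\Psi(z)-b_A\rangle+O\big(|\xi|(|\xi|+\varepsilon)\big).\tag{15}$$

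**Step 1: where the signal exceeds the bias.** Let $\xi'=v/\mathsf Kf$. Then $|\xi'-\xi|\le C\varepsilon$, and $z$ is a positive multiple of $\xi'$ with factor of order $\sqrt k$. By (11),
$$\langle\xi,\Psi(z)-b_A\rangle\ge(c|\xi'|-C\varepsilon)\min(|z|,1).$$
For all large $M$, this is at least $cg$ on $D$. By (13), the error term of (15) on $D$ is absorbed when $\mu$ is small and $n$ is large. Thus
$$fJ\ge cg\quad\text{and}\quad\sqrt k|v|^2\ge cg\qquad\text{on }D.\tag{16}$$

**Step 2: where the signal is comparable to the bias.** Here $J$ may be negative, so we bound its integral. Put $a(x)=(\alpha\sqrt k/\sigma(x))^{1/2}\asymp1$. On $\{|\xi|\le2M\varepsilon\}$, (11), (15) and $\sqrt k\varepsilon\le\sqrt\kappa$ give
$$fJ\ge\sqrt k\,a^2\langle u,v\rangle-CM\sqrt\kappa\,\sqrt k|v|^2-CM^2\varepsilon^2.\tag{17}$$
Let $\chi=\min\{1,(2-|\xi|/(M\varepsilon))_+\}$. It equals one off $D$ and zero where $|\xi|\ge2M\varepsilon$. We apply Lemma 6 with $\zeta=a\chi$, and first estimate $\mathcal E$.

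By (K1) and (K3), $\sigma^2/k=\varpi f\eta_0+O(\varepsilon+\omega)$, where $\varpi=h^d\int_{\mathbb X}K_h^2\asymp1$ does not depend on $x$. Hence
$$|a(x)-a(y)|\le C\big(\varepsilon\lambda+\omega(x)+\omega(y)\big).$$
The Hölder property of $\xi$ gives
$$|\chi(x)-\chi(y)|\le\frac{C\lambda}M\big(\mathbb 1_D(x)+\mathbb 1_D(y)\big).$$
If $\zeta(x)\ne\zeta(y)$, then $|\xi|\le2M\varepsilon$ at one of the two points, so $|u(y)|\le CM\varepsilon\lambda$. Therefore
$$\mathcal E\le C\varepsilon^2\operatorname{vol}(D)+CM^2\varepsilon^2(\varepsilon^2+h).$$
Suppose $M\sqrt\kappa\le1$. Then $g\ge\sqrt kM^2\varepsilon^2$ on $D$. Also $\sqrt k(\varepsilon^2+h)\le2\sqrt k\varepsilon\le2$. It follows that
$$\sqrt k\,\mathcal E\le CM^{-2}\Gamma+CM^2\varepsilon^2 .$$
Multiply (17) by $\chi^2$, integrate, and use Lemma 6:
$$\int\chi^2fJ\ge(c-CM\sqrt\kappa)\sqrt k\int\chi^2|v|^2-CM^{-2}\Gamma-CM^2\varepsilon^2 .$$
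If $M\sqrt\kappa$ is small enough, (16) bounds the first term below by $c\int_D\chi^2g$. It also gives $\int(1-\chi^2)fJ\ge c\int_D(1-\chi^2)g$. Adding the two bounds,
$$\int fJ\ge(c-CM^{-2})\Gamma-CM^2\varepsilon^2.$$
Fix $M$ large, and then $\kappa$ small. This proves (14). From now on $M$ is absorbed into the constants.

Since $\eta_i=\eta_0+\xi_i$ for $i\in A$, Lemma 5(a) and (14) yield
$$\mathbb ER(\mathrm{PI}_S)\le1-\frac{1-\bar s}q-c_1\Gamma+C\varepsilon^2.\tag{18}$$

**Step 3: concentration.** Recall that $R(\mathrm{PI}_S)=R^*+\int f\ell$. If $\mathrm{PI}_S(x)\in A$, then $\ell(x)\le2|\xi(x)|$. Combine this with (10), Bernstein's inequality and $\varepsilon\le k^{-1/2}$. For each $x$, except with probability $Cn^{-B/2}$,
$$\ell(x)\le\bar\ell(x):=\min\{2|\xi(x)|,\ C\sqrt{L/k}\}.$$
Splitting the integral over $D$ and its complement gives $\int\bar\ell^2\le C(\varepsilon^2+\sqrt{L/k}\,\Gamma)$.

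Choose $r=Ch\sqrt L$ so that $w(x,y)\le n^{-B-1}$ when $\|x-y\|\ge r$. Consider the plug-in rule that uses, at $x$, only the points at distance less than $r$. Let $\ell'(x)$ be the minimum of its regret and $\bar\ell(x)$. The omitted weight has mean at most $n^{-B}$. Markov's inequality and Lemma 5(a) then give $\Pr[\ell(x)\ne\ell'(x)]\le Cn^{-B/2}$. Hence $\int f|\ell-\ell'|$ has mean at most $Cn^{-B/2}$, and it is at most $n^{-2}\le\varepsilon^2$ except with probability $Cn^{-\nu-2}$.

Partition $\mathbb X$ into a grid of cubes with side in $[2r,4r]$, with an even number of cubes per axis on the torus. Color the cubes by parity, using $2^d$ colors. The integrals of $f\ell'$ over cubes of one color depend on disjoint parts of the Poisson processes, so they are independent. By Cauchy–Schwarz, their squared ranges sum to at most $Cr^d\int\bar\ell^2$. Hoeffding's inequality for each color gives, except with probability $Cn^{-\nu-2}$,
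$$\int f(\ell'-\mathbb E\ell')\le C\sqrt{Lr^d\big(\varepsilon^2+\sqrt{L/k}\,\Gamma\big)}\le\frac{c_1}2\Gamma+C\Big(\varepsilon\sqrt{Lr^d}+Lr^d\sqrt{L/k}\Big).$$
If $d>2\gamma$, then $Lr^d\le\varepsilon^2$ for large $n$, because $h\le n^{-1/(d+2\gamma)}$. The last bracket is then at most $C\varepsilon^2$. Otherwise $d\le2$, and the bracket is at most $C\tau_n$. With (18), we obtain
$$R(\mathrm{PI}_S)\le1-\frac{1-\bar s}q-\frac{c_1}2\Gamma+C(\varepsilon^2+\tau_n)\tag{19}$$
except with probability $Cn^{-\nu-2}$.

**Step 4: fixed sample size.** The Poisson sample has exactly $n$ points with probability at least $1/(e\sqrt n)$. Conditioned on this event, it has the law of $S$. So (19) holds w.h.p. for $S$. By (13),
$$\mathbb E|\xi(X)|^2\le M^2\varepsilon^2+f_{\max}\max(\mu,k^{-1/2})\Gamma .$$
Take $\mu$ small and $n$ large, so that $Nf_{\max}\max(\mu,k^{-1/2})\le c_1/2$. Then (3) follows. $\square$

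### S.2 Proof of Theorem 2

We prove Theorem 2 first, since Theorem 1 is deduced from it.

**The bound (5).** On the event of Lemma 2(a), the row sums of $W=\tilde G/n$ satisfy
$$2\rho_l=1+\frac1n\sum_{m\ne l}\frac{K'(\mathbf x_l-\mathbf x_m)}{\hat f_{-m}}\ge1+c_2\tag{20}$$
for a constant $c_2>0$. Take $\mu$ from Lemma 1 with $N=C_1$. Decrease it so that $\mu\le1/(4Q)$ and $2C_1\sqrt Q\mu\le c_2/(2Q)$.

*Case 1: some $\eta(x)$ is at distance more than $\mu$ from every $b_A$.* By the Hölder property and (K1), $\eta$ stays at distance at least $\mu/2$ from every $b_A$ on a set of probability at least $c$. The continuous nonnegative function
$$\max_ip_i-|p|^2=\sum_ip_i\big(\max_jp_j-p_i\big)$$
vanishes on the simplex only at the points $b_A$. So $R_\infty-R^*\ge c$. Since $\delta_n\to0$, Lemma 4 gives $R(\mathrm{PI}_S)\le\tilde R_n$ w.h.p.

*Case 2: every $\eta(x)$ is within $\mu$ of some $b_A$.* The points $b_A$ are at least $1/Q$ apart and $\Omega$ is connected, so one set $A$ serves for all $x$. Put $I_l=\mathbb 1\{\mathbf y_l\notin A\}$ and $U_l=\mathbf e_{\mathbf y_l}-b_A$. Since $\langle b_A,U_l\rangle=-I_l/q$,
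$$\theta_{lm}=1-\frac1q+\frac{I_l+I_m}q-\langle U_l,U_m\rangle.\tag{21}$$
Therefore
$$\tilde R_n=1-\frac1q+\frac2{qn}\sum_l\rho_lI_l-\mathcal Q(U).$$
By (20) and Bernstein's inequality, $\frac2n\sum\rho_lI_l\ge(1+c_2/2)\bar s-CL/n$ w.h.p. Also $|\eta-b_A|^2\le|\xi|^2+2s^2$ and $s\le\sqrt Q\mu$. So Lemma 3 gives
$$\mathcal Q(U)\le C_1\big(\mathbb E|\xi(X)|^2+2\sqrt Q\mu\bar s+\iota_n\big).$$
By the choice of $\mu$,
$$\tilde R_n\ge1-\frac{1-\bar s}q-C_1\mathbb E|\xi(X)|^2-C\iota_n .$$
Comparing this with (3), and using (8), proves (5).

**The bias.** Write $w'(x,y)=h^dK'(x-y)$ and $\Theta_x(t)=\int_\Omega(1-e^{-tw'(x,y)})f(y)\,dy$. The identity $1/a=\int_0^\infty e^{-ta}dt$ gives
$$\mathbb E\tilde R_n=\iint\Xi(x,y)\big(1-\langle\eta(x),\eta(y)\rangle\big)f(x)f(y)\,dx\,dy,$$
where
$$\Xi(x,y)=(n-1)w'(x,y)\int_0^\infty e^{-tw'(x,y)}(1-\Theta_x(t))^{n-2}dt .$$
The normalized weights of each point sum to one, so $\int\Xi(x,y)f(y)\,dy=1$.

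For $t\le1$, (K1) and (K3) give $\Theta_x(t)\ge cth^d$ and
$$\Theta_x(t)=f(x)\int_{\mathbb X}(1-e^{-tw'(0,y)})\,dy+O\big(th^d(\varepsilon+\omega(x))\big).$$
The integral here is at most $th^d$. By the mean value theorem,
$$\big|(1-\Theta_x(t))^{n-2}-(1-\Theta_y(t))^{n-2}\big|\le Ckte^{-ckt}\big(\varepsilon\lambda+\omega(x)+\omega(y)\big).$$
Since $\Theta_x$ is increasing, the range $t\ge1$ contributes at most $ne^{-ck}\le n^{-2}$ to $\Xi$. Integrating over $t$, we get
$$\begin{aligned}\Xi(x,y)&\le CK'(x-y)+n^{-2},\\ |\Xi(x,y)-\Xi(y,x)|&\le CK'(x-y)\big(\varepsilon\lambda+\omega(x)+\omega(y)\big)+2n^{-2}.\end{aligned}$$
Finally, symmetrization gives
$$\begin{aligned}\mathbb E\tilde R_n-R_\infty={}&\frac12\iint\Xi(x,y)|\eta(x)-\eta(y)|^2f(x)f(y)\\&+\frac14\iint\big(\Xi(x,y)-\Xi(y,x)\big)\big(|\eta(x)|^2-|\eta(y)|^2\big)f(x)f(y).\end{aligned}$$
As $|\eta(x)-\eta(y)|\le C\varepsilon\lambda$, this is $O(\varepsilon^2+\varepsilon h+n^{-2})=O(\varepsilon^2)$. $\square$

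### S.3 Proof of Theorem 1

If $k\varepsilon^2\le\kappa$, then $\varepsilon^2\le1/k$ and $\delta_n^2\le4/k$. The bound follows from (5), (8) and Lemma 2(c).

If $k\varepsilon^2>\kappa$, then $\delta_n+h\le C\varepsilon$. Lemmas 4 and 2(c) give, w.h.p.,
$$R(\mathrm{PI}_S)\le R_\infty+C\varepsilon\le\tilde R_n+C'\varepsilon\le\hat R_n+C''\varepsilon.\qquad\square$$

### S.4 Proof of Proposition 1

(a) Every classifier has error $1-1/Q$. Apply (21) with $A=\{1,\dots,Q\}$, and Lemma 3 with $W=G/n$ and $V=0$. W.h.p.,
$$\hat R_n=(1-1/Q)(1-\Delta_n)+O(\iota_n).$$
By (8), it suffices to show that $\Delta_n\ge c(1/k+\beta h)$. The first term of (9) is at least $c/k$.

Now let $\beta=1$, and put $p(x)=\int_\Omega K'(x-y)\,dy$. Bernstein's inequality, conditionally on $\mathbf x_l$, shows that w.h.p. $|\operatorname{vol}(\Omega)\hat f_l-p(\mathbf x_l)|\le0.01$ for all $l$. By Chernoff's inequality, w.h.p. at least $cnh$ data points lie within $\sqrt2h$ of $\partial\Omega$. At each of these points a supporting hyperplane gives $p\le\Phi(1)<0.85$.

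Shrink a fixed interior ball of $\Omega$ toward such a point. By convexity, this produces a ball of radius $h$, within distance $Ch$ of the point, on which $p\ge0.95$. That ball contains at least $ck$ data points. Hence the second term of (9) is at least $cn^{-2}\cdot nh\cdot k\cdot h^{-d}=ch$.

(b) Let $f$ be uniform, and let $\eta=b+\varphi\,(\mathbf e_1-\mathbf e_2)$ with
$$\varphi(x)=a_0\varepsilon(\cos t+4\cos3t),\qquad t=\vartheta x^{(1)}/h .$$
Here $x^{(1)}$ is the first coordinate, and $\vartheta\in[1,2]$ is chosen with $\vartheta/h\in2\pi\mathbb Z$. For a small constant $a_0$, this distribution lies in $\mathcal P$.

Let $F_0$ predict class 1 where $\cos t>0$ and class 2 elsewhere. The mean of $(\cos t+4\cos3t)\operatorname{sign}(\cos t)$ over a period is $\frac2\pi-\frac8{3\pi}=-\frac2{3\pi}$. Therefore
$$R(F_0)=1-\frac1Q+\Big(\frac2{3\pi}+o(1)\Big)a_0\varepsilon .$$

We show that the plug-in classifier is close to $F_0$. Convolution on $\mathbb X$ gives
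$$K_h*\varphi=a_0\varepsilon e^{-\vartheta^2/2}\big(\cos t+4e^{-4\vartheta^2}\cos3t\big).$$
Since $|\cos3t|\le3|\cos t|$ and $12e^{-4}<1/2$, this has the sign of $\cos t$ and magnitude at least $c\varepsilon|\cos t|$.

Fix a small $t_0>0$. Suppose $|\cos t|\ge t_0$ and, if $\beta=1$, that $x$ is at least $\sqrt h$ from the boundary. Then the expected score of class $F_0(x)$ exceeds all the others by $ct_0k\varepsilon$. Each score has variance at most $Ck$, so Chebyshev's inequality gives $\Pr[\mathrm{PI}_S(x)\ne F_0(x)]\le C/(t_0^2\kappa')$.

Choose $t_0$ small and then $\kappa'$ large, so that $\mathbb EP_X(\mathrm{PI}_S\ne F_0)\le10^{-3}$ for large $n$. With probability at least $0.9$, the two rules disagree on a set of probability at most $10^{-2}$. Since $|\varphi|\le5a_0\varepsilon$, their errors then differ by at most $0.1a_0\varepsilon$. Thus $R(\mathrm{PI}_S)\ge1-1/Q+0.1a_0\varepsilon$.

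On the other hand, (21) and Lemma 3 give, w.h.p.,
$$\hat R_n\le\tilde R_n\le1-1/Q+C(\varepsilon^2+\iota_n).$$
The last term is $o(\varepsilon)$, because $k\varepsilon^2\ge1$ implies $\varepsilon\ge n^{-1/3}$. $\square$

### S.5 Proof of Theorem 3

Let $f$ be uniform. Place $N\asymp t^{-d}$ disjoint cubes $\mathcal C_j$ of side $t$ in $\Omega$. Fix a nonzero smooth bump supported inside the unit cube, and let $\phi_j$ be its rescaling to $\mathcal C_j$. For $\sigma\in\{\pm1\}^N$ put
$$\varphi_\sigma=a_0t^\gamma\sum_j\sigma_j\phi_j,\qquad\eta=b+\varphi_\sigma(\mathbf e_1-\mathbf e_2).$$
For a small constant $a_0$, these distributions $P_\sigma$ lie in $\mathcal P$. They share the values $V=\mathbb E\varphi_\sigma(X)^2\asymp t^{2\gamma}$ and $R_\infty=1-1/Q-2V$. We draw $\sigma$ uniformly, and bound the average of $\mathbb ET$ for two choices of $t$.

*First choice.* Take $t$ with $P_X(\mathcal C_j)=1/(2n)$, so that $V\asymp n^{-2\gamma/d}$. With $\chi=\mathbb 1\{F_S=1\}-\mathbb 1\{F_S=2\}$,
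$$R(F_S)=1-\frac1Q-\int f\varphi_\sigma\chi .$$
Flipping $\sigma_j$ changes the law of $S$ by at most $2n\int_{\mathcal C_j}f|\varphi_\sigma|$ in total variation. This quantity therefore bounds $|\mathbb E[\sigma_j\chi(x)]|$. By Cauchy–Schwarz,
$$\mathbb E\int f\varphi_\sigma\chi\le2n\sum_j\Big(\int_{\mathcal C_j}f|\varphi_\sigma|\Big)^2\le V .$$
On average over $\sigma$, then, $\mathbb ET\ge\mathbb ER(F_S)-n^{-2}\ge R_\infty+V-n^{-2}$. This gives the first term of (7), unless $d=\gamma=1$. In that case the second term of (7) dominates the first.

*Second choice.* Take $t^{4\gamma+d}=c'L/n^2$. Let $P_0$ be the distribution with $\eta\equiv b$, and let $\Lambda$ be the density of the mixture of the $P_\sigma^n$ with respect to $P_0^n$. For independent uniform $\sigma$ and $\sigma'$,
$$\mathbb E_0\Lambda^2=\mathbb E\Big(1+\frac{2QV}N\sum_j\sigma_j\sigma_j'\Big)^n\le\exp\Big(\frac{2Q^2n^2V^2}N\Big)\le n^{1/5},$$
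provided $c'$ is small.

Under $P_0$ every classifier has error $1-1/Q$, so $P_0^n[T<1-1/Q]\le n^{-2}$. By Cauchy–Schwarz, this event has probability at most $n^{-9/10}$ under the mixture. Since $T\ge0$, the average of $\mathbb ET$ is at least
$$1-1/Q-n^{-9/10}=R_\infty+2V-n^{-9/10}.$$
Here $V\asymp(L/n^2)^{2\gamma/(4\gamma+d)}\ge n^{-4/5}$, which gives the second term of (7). $\square$

### S.6 Proof of Corollary 1

Take $\mathbf a=b$ in Lemma 3. By (21), $\tilde R_n=1-1/Q-\mathcal Q(U)$. By (20) and Lemma 2(a),
$$\mathcal Q(\bar U)=\frac1n\sum_l\rho_l|\bar U_l|^2-\frac1{2n}\sum_{l,m}W_{lm}|\bar U_l-\bar U_m|^2\ge\frac{V_n}2-C\varepsilon^2 .$$
Lemma 3 then gives $\mathcal Q(U)\ge V/5-C(\varepsilon^2+\iota_n)$ w.h.p. With the bandwidth (6), it follows that $T_n\le1-1/Q-V/5+C'r_n$. This is at most $1-1/Q-V/8$ when $V\ge Cr_n$ with $C$ large. The inequality $R(\mathrm{PI}_S)\le T_n$ is Theorem 2. $\square$
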